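\documentclass{article}

\usepackage{amsmath,amssymb}

\newcommand{\Log}{\operatorname{Log}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ns}{\operatorname{ns}}

\begin{document}

\title{Kolmogorov complexity and the sample size
$S^{\,2-5\delta/2+O(\delta^2)}$ for testing randomness against
rapidly mixing hidden Markov sources.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many letters are needed to tell a uniformly random
sequence from the output of an unknown hidden Markov source. The
source has $S$ states, mixing time at most $(\log S)^2$, and entropy
at most $1-\delta$ times the maximum; $\delta$ is fixed and
$S\to\infty$. The test based on Kolmogorov complexity succeeds with
$S^c$ letters if $c>2-5\delta/(2+20\delta)$. For $\delta<1/9$, every
test fails if $c<2-5\delta/(2+2\delta)$. So the critical exponent is
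$2-5\delta/2+O(\delta^2)$, and the Kolmogorov complexity test attains
it to this accuracy.
\end{abstract}

\section{Introduction.}

Ryabko, Astola and Gammerman \cite{RAG} turned Kolmogorov complexity,
and any method of data compression, into a statistical test with a
guaranteed level of significance. Their main application is the
testing of random number generators: a generator is rejected if its
output can be compressed. They proved that the test eventually rejects
every stationary ergodic source other than the uniform one. Later
Ryabko \cite{Ry19} showed that, for a fixed source, its $p$-value
decreases at the best possible exponential rate.

These limit theorems do not say how long the sample must be. For a
complicated generator this is the main question, because a source of
low entropy can imitate a fair coin for a long time; the two-faced
processes of \cite{Ry15} are examples. Nor do the theorems say whether
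some other test could find the defect much sooner than compression
does.

We study both questions for generators with $S$ internal states and
random transitions, that is, for hidden Markov sources. Suppose that
the entropy falls short of the maximum by a fraction $\delta$. A source
that repeats a random word shows that $S$ letters may be needed. On
the other hand, the class has about $S^2$ parameters, and the
redundancy bound of Han, Jiang and Wu \cite{HJW} implies that a
compression test succeeds with $S^{2+o(1)}$ letters. The published
lower bounds known to us do not decide between these two orders. Gagie
\cite{Gag} obtains the square root of the number of contexts for Markov
sources. The lower bounds of \cite{SKLV} and \cite{HJW} concern
learning, coding and prediction, which can need far more data than
testing \cite{Pa}.

We show that for rapidly mixing sources the critical sample size is
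$S^{c}$ with
$$ c=2-\tfrac52\,\delta+O(\delta^2). $$
Thus a slightly defective generator can deceive all tests for nearly
$S^2$ letters. Nevertheless, for every fixed $\delta>0$ the Kolmogorov
complexity test exposes it with polynomially fewer letters than the
class has parameters. Our upper and lower exponents differ by less
than $23\delta^2$. We do not determine the exact exponent for a fixed
$\delta$.

The proofs use several known tools. Counting coincidences is the
standard way to test uniformity from a small sample \cite{Pa}.
Replacing a distribution by a sample whose size is set by an
information density comes from resolvability and importance sampling
\cite{HV,CD}. Our hard generator is a cascade of permutations selected
by public parameters, in the spirit of tweakable block ciphers
\cite{LRW,LS}, and we analyse it by the Hoeffding decomposition
\cite{Ho}. The constant $5/2$ comes from two further ingredients: a
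combinatorial inequality for hidden paths (Lemma 3), and a cascade
whose stages share their parameters (Lemma 7).

Section 2 gives the definitions. Section 3 contains the upper bound
and Section 4 the lower bound. The proofs are in the Appendix.

\section{Definitions and Preliminaries.}

Let $A$ be a fixed alphabet of $a\ge2$ letters, and let $U$ be the
source of independent equiprobable letters. We write
$\log\equiv\log_2$ and $[q]=\{1,\ldots,q\}$.

A \emph{hidden Markov source} with $S$ states is given by
probabilities $p(x,s'|s)$, where $x\in A$ and $s,s'\in[S]$. Being in
the state $s$, it emits the letter $x$ and moves to $s'$ with this
probability. We call $E=(s,x,s')$ an \emph{edge} and also write
$p(E|s)$. (If one prefers letters to be emitted by states, $S$ changes
by a factor of at most $a$, which does not affect our results.) The
states are not observed. The initial state has a stationary
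distribution $\pi$. The \emph{mixing time} is the least $T$ such that,
from every state, the distribution of the state after $T$ steps is
within $1/4$ of $\pi$ in total variation. After $kT$ steps the distance
is then at most $2^{-k}$; see \cite{LP}.

Let $h_\infty(\tau)$ be the limit Shannon entropy of a source $\tau$.
For $0<\delta<1$ we denote by $\mathcal H(S,\delta)$ the set of hidden
Markov sources $\tau$ with at most $S$ states, mixing time at most
$(\log S)^2$, and
$$ h_\infty(\tau)\le(1-\delta)\log a . $$
Some restriction on mixing is needed, since otherwise a source could
behave exactly like $U$ during the whole sample with a probability
bounded away from zero. Given the current state, the future is
independent of the past. Hence for $\tau\in\mathcal H(S,\delta)$ the
entropy of $L$ consecutive letters satisfies
\begin{equation}\label{ent}
H(x_1\ldots x_L)\le(1-\delta)L\log a+\log S .
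\end{equation}

Let $K(x)$ be the prefix Kolmogorov complexity of a word $x$; see
\cite{LV}. A word can be specified by its number in a set that
contains it, which gives the following fact.

\textbf{Claim 1.} If a set $C\subset A^n$ can be computed from $n$ and
$b$ further bits, and $U(C)\le2^{-h}$, then
$K(x)\le n\log a-h+O(b+\log n)$ for all $x\in C$.

\section{Identity Testing.}

The hypothesis $H_0^{id}$ is that $x_1\ldots x_n$ is generated by $U$.
The test $K^{(n)}_{U,\alpha}$ of \cite{RAG} rejects it if
$$ n\log a-K(x_1\ldots x_n)>\log(1/\alpha). $$
Its Type I error is at most $\alpha$ (\cite{RAG}, Theorem 1 and the
remark after it). The test does not depend on $S$ or $\delta$.

\textbf{Theorem 1.} {\it Fix $\alpha,\delta\in(0,1)$ and
$$ c>2-\frac{5\delta}{2+20\delta}\,, $$
and let $n=\lceil S^c\rceil$. Then, as $S\to\infty$, the Type II error
of $K^{(n)}_{U,\alpha}$ tends to $0$ uniformly over
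$\mathcal H(S,\delta)$.}

\textbf{Remark.} The sample may be much too short to pay for a
description of the source. The proof shows that it can be compressed
in one of three other ways: by using repeated words; by describing a
sparse part of the source; or by describing a sparse part and then
using repeated visits to edges which are not described. No claim is
made about the running time of such a compressor.

\section{Generators That Pass All Tests.}

\textbf{Theorem 2.} {\it Fix $\delta\in(0,1/9)$ and
$$ 0<c<2-\frac{5\delta}{2+2\delta}\,, $$
and let $n=\lceil S^c\rceil$, $S\to\infty$.

i) There is a mixture of sources from $\mathcal H(S,\delta)$ under
which the distribution of $x_1\ldots x_n$ is within $o(1)$ of the
uniform one in total variation.

ii) For every test of $H_0^{id}$ with Type I error at most $\alpha$
there is a source in $\mathcal H(S,\delta)$ which it rejects with
probability at most $\alpha+o(1)$.}

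For example, if $\delta=0.01$, then no test works with $S^{1.975}$
letters, and the Kolmogorov complexity test works with $S^{1.978}$.

Here is an informal explanation of the constant. Let the sample size
be $S^{2-\kappa}$, with $\kappa$ small, and measure lengths in units of
$\log_aS$ letters. Think of the redundancy as check letters. A check
must extend over about $4$ units, or else repeated words reveal it. It
must also be hidden by transition tables which are too large to be
described. Such a table uses nearly all of the state to hold new random
letters. So only $\kappa$ units of checks can pass through it, and the
next such table is at least one unit away. An optimal arrangement is a
pair of tables one unit apart, followed by a gap of $3/2$. A check
passes through both tables and extends over $3/2+1+3/2=4$ units. This
gives $\kappa$ units of redundancy in each period of length $5/2$.

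\textbf{Comment.} Theorem 2 also applies to the second problem of
\cite{RAG}, the testing of serial independence or of a fixed Markov
order $k$, because $U$ belongs to these null hypotheses. The sources in
the proof stay far from these hypotheses: their distributions of $k+1$
consecutive letters tend to the uniform one, while
$h_\infty\le(1-\delta)\log a$.

\section{Appendix.}

\subsection*{Proof of Theorem 1.}

Choose $\kappa\in(0,1/4)$ with $2-\kappa<c$ and
$2\kappa/(5(1-4\kappa))<\delta$. This is possible by the condition on
$c$. Then choose a small $\varepsilon\in(0,1/100)$ such that
\begin{equation}\label{par}
2-\kappa+20\varepsilon<c,\qquad
\gamma:=1-4\kappa-7\varepsilon>0,\qquad
\frac{2(\kappa+8\varepsilon)}{5\gamma}<\delta-\varepsilon .
\end{equation}
Put $f=1-\kappa$, $\lambda=\log_aS$ and
$L=\lceil5\lambda/\varepsilon\rceil$, and let $\Log$ be the logarithm
to the base $S$. Below, $S$ is large and all estimates are uniform in
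$\tau\in\mathcal H(S,\delta)$. A probability is called
\emph{noticeable} if it is at least $(\log S)^{-C}$ for a constant
$C$. The constants $\kappa,\varepsilon$ may be taken rational, so that
all thresholds below have short descriptions.

Take $m=2\lceil S^{2-\kappa+19\varepsilon}\rceil$ blocks of length $L$
from the sample, separated by gaps of $\lceil(\log S)^4\rceil$ letters.
Under $U$ they are independent and uniform. Under $\tau$ they are within
$o(1)$ in total variation of $m$ independent blocks with the stationary
distribution, which we denote by $P$. So we treat them as independent.

We say that $\tau$ is \emph{detected} if there are $h\ge S^\varepsilon$
and a set of $m$-tuples of blocks which is described by $o(h)$ bits,
has uniform measure at most $2^{-h}$, and has probability $1-o(1)$
under $\tau$. By Claim 1, it is enough to show that every $\tau$ is
detected.

\textbf{Lemma 1.} {\it The source is detected in each of the following
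cases.

i) There is a set $B\subset A^L$, described by at most
$S^{2-\kappa+4\varepsilon}$ bits, such that $P(B)$ is noticeable and
$U(B)\le S^{-\varepsilon}$.

ii) There are a number $N\ge S^\varepsilon$, a set $T$ with $|T|\le N$,
and a map $x\mapsto R(x)$ from $A^L$ to finite sets, described by
$b\le S^{-2\varepsilon}\min(m,m^2/N)$ bits, $b\ge1$, such that
$P\{R(x)\cap T\ne\emptyset\}$ is noticeable and
$$ U\{x:\ R(x)\cap R(x')\ne\emptyset\}\le S^{-\varepsilon}/N
\quad\mbox{for all } x'. $$
No description of $T$ is required.}

\textit{Proof.} We use the fact that a binomial variable with mean at
most $\mu$ is at least $h$ with probability at most $(e\mu/h)^h$, for
$h\ge\mu$. Let $\beta=(\log S)^{-C}$ be a lower bound for the
noticeable probability. In case i) take the set of tuples with at least
$h=\beta m/2$ blocks in $B$.

In case ii) put $m_1=\min(m/2,\lfloor N\rfloor)$. Call one of the last
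$m/2$ blocks a \emph{hit} if its set $R$ meets the set $R$ of one of the
first $m_1$ blocks. Take the set of tuples with at least
$h=\beta^2mm_1/(64N)$ hits; note that $h\ge S^\varepsilon b$. Under
$U$, given the first $m_1$ blocks, the number of hits is binomial with
mean at most $mm_1S^{-\varepsilon}/N=o(h)$. So the uniform measure is
at most $2^{-h}$.

Now consider $P$. Label each $x$ with $R(x)\cap T\ne\emptyset$ by one
element of this intersection. Call a label heavy if its probability is
at least $\beta/(2N)$. Heavy labels have total probability at least
$\beta/2$. As long as the labels already seen have total probability
less than $\beta/4$, the next block brings a new heavy label with
probability at least $\beta/4$. Since $\beta m_1\to\infty$, with
probability $1-o(1)$ the labels of the first $m_1$ blocks have total
probability at least
$$ \min\Bigl(\frac\beta4,\ \frac{\beta m_1}{8}\cdot\frac{\beta}{2N}\Bigr)
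=\frac{\beta^2m_1}{16N}. $$
The number of hits is then binomial with mean at least $2h$, and so it
is at least $h$ with probability $1-o(1)$. $\Box$

\medskip
Consider one block $x_1\ldots x_L$, with states $s_0,\ldots,s_L$ and
edges $E_t=(s_{t-1},x_t,s_t)$. We use $P$ for their joint distribution
too. For $0\le i<j\le L+1$, the \emph{window} $(i,j)$ consists of the
steps $i+1,\ldots,j-1$. Put
$$ d(i,j)=\Log\frac{P(x_{i+1}\ldots x_{j-1})}{U(x_{i+1}\ldots x_{j-1})},
\qquad e(t)=d(0,t+1), $$
$$ \phi_t^{\,j}=\Log\frac{P(E_t\,|\,s_{t-1},x_t\ldots x_{j-1})}{p(E_t|s_{t-1})}
\quad(t<j),\qquad \phi_t=\phi_t^{\,L+1}. $$
Thus $d(i,j)$ is the redundancy visible within a window, and $\phi_t$
is the information that the choice of the $t$-th edge gives about the
output.

\textbf{Lemma 2.} {\it With probability $1-o(1)$ the following
inequalities hold for all $1\le i<j$ and $t<j$ for which their terms
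are defined:}
\begin{gather}
d(i,j)\ge e(j-1)-e(i-1)-(1-\phi_i)-4\varepsilon,\label{cap}\\
\phi_i\le1+2\varepsilon,\qquad
\phi_i+\phi_j\le1+(j-i)/\lambda+3\varepsilon,\label{sep}\\
\phi_t^{\,j}\le\phi_t+\varepsilon.\label{mon}
\end{gather}

\textit{Proof.} A nonnegative variable with mean at most $1$ exceeds
$S^\varepsilon$ with probability at most $S^{-\varepsilon}$. Similarly,
a variable with $q$ values takes a value of probability less than
$S^{-\varepsilon}/q$ with probability at most $S^{-\varepsilon}$. We
use such bounds $O(L^2)$ times, so we may assume that none of the
exceptional events occurs.

For a Markov chain $W,X,Y,Z$ we have
$$ \E\,\frac{P(W,Z)}{P(W)P(Z)}\cdot\frac{P(X)P(Y)}{P(X,Y)}
\le\sum_{w,x,y,z}P(w,x)P(y,z)\frac{P(w,z)}{P(w)P(z)}=1 . $$
Apply this to $x_1\ldots x_i$, $(s_{i-1},x_i)$, $s_i$ and
$x_{i+1}\ldots x_{j-1}$. We obtain
$$ e(j-1)-e(i)-d(i,j)\le
\Log\frac{p(E_i|s_{i-1})}{P(x_i|s_{i-1})\,\pi(s_i)}+\varepsilon
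\le1-\phi_i+3\varepsilon, $$
because $p(E_i|s_{i-1})\le S^{-\phi_i}$, and because
$P(x_i|s_{i-1})\ge S^{-\varepsilon}$ and
$\pi(s_i)\ge S^{-1-\varepsilon}$ except with probability
$O(S^{-\varepsilon})$. Since $e(i)\le e(i-1)+1/\lambda$, this gives
(\ref{cap}).

By the Bayes formula,
$S^{\phi_t}=P(x_{t+1}\ldots x_L|s_t)/P(x_t\ldots x_L|s_{t-1})$. Hence,
for $i\le j$,
\begin{multline*}
\sum_{t=i}^j\phi_t=\Log\frac{P(x_{j+1}\ldots x_L|s_j)}{P(x_i\ldots x_L|s_{i-1})}\\
\le-\Log P(x_i\ldots x_j,s_j|s_{i-1})\le1+(j-i+1)/\lambda+\varepsilon .
\end{multline*}
Also $\sum_{i<t<j}\phi_t\ge-\varepsilon$. Indeed,
$S^{-\sum_{i<t<j}\phi_t}$ is the ratio of the prior to the posterior
probability of these edges given $s_i$, so its mean is at most $1$.
This proves (\ref{sep}). Finally, $S^{\phi_t^{\,j}-\phi_t}$ has mean at
most $1$, which gives (\ref{mon}). $\Box$

\medskip
Call a step $t$ \emph{large} if $\phi_t\ge f$. Call a window $(i,j)$
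\emph{exposed} if one of the following holds:
\begin{itemize}
\item[(a)] $d(i,j)\ge4\varepsilon$, and the window has at most
$(4-2\kappa)\lambda$ steps;
\item[(b)] $d(i,j)\ge4\varepsilon$, and the window has no large step;
\item[(c)] $d(i,j)\ge\kappa/2+4\varepsilon$, and the window has a large
step $r$ such that $\phi_r+\phi_t<2f$ for each of its other steps $t$.
\end{itemize}

\textbf{Lemma 3.} {\it If (\ref{cap}) and (\ref{sep}) hold and no
window is exposed, then $e(L)\le(\delta-\varepsilon)L/\lambda+1$.}

\textit{Proof.} Place the step $t$ at the point $t/(\lambda\gamma)$ of
the real line. Place the two ends $0$ and $L+1$ at $-1$ and
$(L+1)/(\lambda\gamma)+1$. The distance between the ends is
$\Lambda=(L+1)/(\lambda\gamma)+2$. The \emph{span} of a window $(i,j)$
is the distance between the points $i$ and $j$. By (\ref{sep}), the
ends and all steps with $\phi_t\ge1-2\kappa-2\varepsilon$ are at
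distance at least $1$ from one another.

\emph{Marking.} First mark the ends and the large steps. The
\emph{own window} of a large step is the window between its nearest
marked neighbours. Repeat the following operation as long as possible.
If the own window of a large step $r$ has span in $[4,5)$ and contains a
step $t\ne r$ with $\phi_r+\phi_t\ge2f$, then mark one such $t$ and call
it the \emph{partner} of $r$.

A partner has $\phi_t\ge2f-1-2\varepsilon=1-2\kappa-2\varepsilon$. So
all marked points are at distance at least $1$ from one another. After
the operation the own window of $r$ therefore has span less than $4$,
and $r$ never gets a second partner.

\emph{Weights.} The large steps divide the interval between the ends
into gaps. The \emph{reduced length} of a gap is its length minus the
number of partners in it; it is at least $1$. For a large step $r$ let
$v_r$ be half the sum of the reduced lengths of the two adjacent gaps.
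For a partner $t$ let $v_t=1$. Then all $v_i\ge1$ and
$\sum v_i\le\Lambda$. Put
$$ w_i=5/2\ \mbox{ if } v_i\ge5/2,\qquad
w_i=\min(v_i,3/2)\ \mbox{ otherwise.} $$

Consider a window with marked endpoints and with $d\ge4\varepsilon$. We
claim that one of two things happens:
\begin{itemize}
\item[(I)] the marked steps in the window have total weight $w$ at
least $5/2$;
\item[(II)] it is the own window of a large step $r$ with
$2\le v_r<5/2$, and $d<\kappa/2+4\varepsilon$.
\end{itemize}
Since (a) and (b) fail, the window has span $\sigma\ge4$ and contains a
large step. Let $\sigma_0$ be the distance between its first and last
large steps, and let $k$ be the number of its partners which do not lie
between these two. The part of the window to the left of its first
large step lies in one gap. The rest of that gap is at least as long as
the number of partners it contains. So the length of this part is at
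most the reduced length of the gap plus the number of partners in the
part. The same holds on the right. Therefore the sum of $v_i$ over the
window is at least
$$ \frac{\sigma-\sigma_0-k}{2}+\sigma_0+k=\frac{\sigma+\sigma_0+k}{2}. $$

Suppose that the window contains two or more marked steps. Then
$\sigma_0+k\ge1$, and this sum is at least $5/2$. The same is true for
the sum of $w_i$, because a weight which has been reduced is at least
$3/2$ and every other weight is at least $1$. So (I) holds.

Otherwise the window is the own window of a large step $r$, and
$v_r\ge\sigma/2\ge2$. If $v_r\ge5/2$, then (I) holds. If not, then
$\sigma\in[4,5)$. As the marking has stopped, $\phi_r+\phi_t<2f$ for all
other steps $t$ of the window. Since (c) fails, (II) holds. The claim is
proved.

\emph{Counting.} For a marked step $i$ put
$c_i=1-\phi_i+8\varepsilon>0$. Say that $i$ \emph{covers} a real number
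$y$ if $e(i-1)<y\le e(i-1)+c_i$. The end $0$ covers nothing. To each
$y\in(4\varepsilon,e(L)]$ we assign a window $(i,j)$ as follows: $j$ is
the first marked point after $0$ with $e(j-1)\ge y$, and $i$ is the last
marked point before $j$ which does not cover $y$. All marked steps in
this window cover $y$.

If $i>0$, then $e(i-1)<y$ by the choice of $j$, and so
$e(i-1)+c_i<y\le e(j-1)$. By (\ref{cap}), the numbers assigned to
$(i,j)$ lie in an interval of length at most $d(i,j)-4\varepsilon$. The
same is true for $i=0$, since $d(0,j)=e(j-1)$. In particular, the claim
applies to every assigned window, and the numbers assigned to a window
of type (II) have measure at most $\kappa/2$. Every other $y$ is covered
by steps of total weight at least $5/2$, while a number assigned to a
window of type (II) is covered by a step of weight $3/2$. Let $q$ be the
number of large steps with $2\le v_r<5/2$. Integrating over $y$, we
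obtain
$$ \tfrac52\,(e(L)-4\varepsilon)\le\sum_iw_ic_i+q\kappa/2 . $$

We have $c_i=\kappa+8\varepsilon+(f-\phi_i)$. Moreover
$\sum w_i(f-\phi_i)\le0$. Indeed, the terms of large steps are not
positive, and a large step $r$ together with its partner $t$
contributes at most $2f-\phi_r-\phi_t\le0$. Also
$\sum w_i+q/2\le\sum v_i\le\Lambda$. So
$e(L)\le4\varepsilon+\frac25(\kappa+8\varepsilon)\Lambda$, and the lemma
follows from (\ref{par}). $\Box$

\medskip
We next replace the source within a window by a sparse one. For each
step $t$ of the window and each state $s$, take a list of $M_t$ edges
leaving $s$, with repetitions allowed. Let $\hat p_t(\cdot|s)$ be the
empirical distribution of this list. Use these transition rules with
the initial weights $\hat\pi(s)=\lceil S\pi(s)\rceil/S$. The result is
a measure $\hat P$, of total mass at most $2$, on the words $x$ written
in the window. We call it a \emph{sparse model}. The step $t$ of this
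model is described by $O(SM_t\log S)$ bits.

\textbf{Lemma 4.} {\it Fix a window $(i,j)$ and numbers $d_0$ and
$k_t\ge0$. Suppose that, with noticeable probability, $d(i,j)\ge d_0$
and $\phi_t^{\,j}\le k_t$ for all its steps. Then there is a sparse
model with $M_t=\lceil S^{k_t+\varepsilon}\rceil$ for which
$P\{\hat P(x)\ge S^{d_0-\varepsilon}U(x)\}$ is noticeable.}

\textit{Proof.} Draw all entries of all lists independently from the
distributions $p(\cdot|s)$. Fix a word $x$ with $P(x)>0$. Let $Q$ be the
conditional distribution, given $x$, of the hidden path in the window;
it is a Markov chain. Call a path good if
$Q(E_t|s_{t-1})\le S^{k_t}p(E_t|s_{t-1})$ for all $t$. Then
$\hat P(x)\ge P(x)W$, where
$$ W=\sum_{z\ \mathrm{good}}Q(z)\prod_t
\frac{\hat p_t(E_t|s_{t-1})}{p(E_t|s_{t-1})}. $$
The mean of $W$ over the lists is $Q(\mathrm{good})$. For two paths
$z,z'$, the mean of the product of their $t$-th factors is at most
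$$ 1+\frac{\one\{E_t=E'_t\}}{M_t\,p(E_t|s_{t-1})}. $$
Let $z$ be good and let $z'$ have the distribution $Q$. Given the
earlier part of $z'$, the displayed expression has mean at most
$1+S^{-\varepsilon}$. Hence the variance of $W$ is at most
$(1+S^{-\varepsilon})^L-1=O(LS^{-\varepsilon})$.

Let $\beta$ be the probability in the hypothesis. The words with
$d(i,j)\ge d_0$ and $Q(\mathrm{good})\ge\beta/2$ have probability at
least $\beta/2$. For each of them, by the Chebyshev inequality,
$W\ge\beta/4\ge S^{-\varepsilon}$ with probability $1-o(1)$. So some
choice of the lists works for a set of words of probability at least
$\beta/4$. $\Box$

\medskip
Now we finish the proof of the theorem. By (\ref{ent}),
$\E\,e(L)\ge\delta L/\lambda-1$, and always $e(L)\le L/\lambda$. So
$e(L)\ge(\delta-\varepsilon/2)L/\lambda-1$ with probability at least
$\varepsilon/4$. Since $L/\lambda\ge5/\varepsilon$, Lemmas 2 and 3 show
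that, with probability at least $\varepsilon/5$, some window is exposed
and (\ref{mon}) holds. There are $O(L^2)$ windows. So there are a fixed
window and a fixed condition (a), (b) or (c) which holds for it,
together with (\ref{mon}), with noticeable probability. Below, $x$ is
the word in this window.

\emph{Case} (a). Let the window have $l\lambda$ steps, so that
$4\varepsilon\le l\le4-2\kappa$. Apply Lemma 1 ii) with $R(x)=\{x\}$,
$T=\{x:P(x)\ge S^{-l+4\varepsilon}\}$ and $N=S^{l-2\varepsilon}$. Here
$m^2/N\ge S^{38\varepsilon}$ and $b=O(\log S)$.

\emph{Case} (b). Apply Lemma 4 with $d_0=4\varepsilon$ and
$k_t=f+\varepsilon$. The model is described by at most
$S^{2-\kappa+3\varepsilon}$ bits. The set
$B=\{\hat P(x)\ge S^{3\varepsilon}U(x)\}$ has
$U(B)\le2S^{-3\varepsilon}$, and Lemma 1 i) applies.

\emph{Case} (c). Keeping the probability noticeable, fix the step $r$
and a number $k\in\{f,f+\varepsilon,f+2\varepsilon,\ldots\}$ with
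$k\le\phi_r<k+\varepsilon$. By (\ref{sep}) we may assume that
$k\le1+2\varepsilon$. Apply Lemma 4 with $d_0=\kappa/2+4\varepsilon$,
$k_r=k+2\varepsilon$ and $k_t=2f-k+\varepsilon$ for $t\ne r$. The model
\emph{without} its step $r$ is described by at most
\begin{equation}\label{adv}
b=S^{1+2f-k+3\varepsilon}\le S^{2-\kappa+3\varepsilon}
\end{equation}
bits. The step $r$ uses at most $S^{1+k+4\varepsilon}$ edges.

Write $x=x'x_rx''$. Let $F(x',s)$ be the weight with which the model
emits $x'$ and arrives at $s$, divided by $U(x')$. Let $G(s',x'')$ be
the probability that after the step $r$ it emits $x''$ from $s'$,
divided by $U(x'')$. Put $\bar F(s)=\E_UF(x',s)$. For an edge
$E=(s,y,s')$ put
$$ V(x,E)=a\,\one\{x_r=y\}\,\frac{F(x',s)}{\bar F(s)}\,G(s',x''),
\qquad \nu(E)=\bar F(s)\,\hat p_r(E|s), $$
with $V=0$ if $\bar F(s)=0$. Then $V\le a^L$, $\E_UV(x,E)\le1$, the
total mass of $\nu$ is at most $2$, and
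$$ \hat P(x)/U(x)=\sum_E\nu(E)V(x,E). $$
The function $V$ does not depend on the step $r$ of the model.

Put $D=S^{\kappa/2+2\varepsilon}$. With noticeable probability the last
sum is at least $DS^\varepsilon$. The terms with $V<1$ contribute at
most $2$. Divide the other values of $V$ into $O(L)$ dyadic ranges. We
find a power of two $z\le a^L$ such that the sets
$R(x)=\{E:V(x,E)\ge z\}$ satisfy
$$ \nu(R(x))\ge DS^{\varepsilon/2}/z $$
with noticeable probability. In particular $z/D\ge S^{\varepsilon/2}/2$.
By the Markov inequality,
\begin{equation}\label{one}
U\{x:E\in R(x)\}\le1/z\quad\mbox{for every edge } E .
\end{equation}
A sample of $\lfloor z/D\rfloor$ independent edges from the normalized
measure $\nu$ meets each of the above sets $R(x)$ with probability
$1-o(1)$. So there is a set $T$ of
$$ N\le\min(z/D,\ S^{1+k+4\varepsilon}) $$
edges such that $\beta=P\{R(x)\cap T\ne\emptyset\}$ is noticeable.
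There are three possibilities.

If $N\le S^{2-\kappa}$, we can afford to describe $T$. By (\ref{one}),
the set $\{R(x)\cap T\ne\emptyset\}$ has uniform measure at most
$N/z\le1/D$, and Lemma 1 i) applies.

Let $B=\{x:|R(x)|>aS^{2+\varepsilon}/z\}$. There are at most $aS^2$
edges, so $U(B)\le S^{-\varepsilon}$ by (\ref{one}). If
$P(B)\ge\beta/2$, then Lemma 1 i) applies again.

In the remaining case $N>S^{2-\kappa}$ and $P(B)<\beta/2$. Replace
$R(x)$ by the empty set for $x\in B$. It still meets $T$ with
probability at least $\beta/2$. For every word $\tilde x$, by
(\ref{one}),
$$ U\{R(x)\cap R(\tilde x)\ne\emptyset\}\le\frac{aS^{2+\varepsilon}}{z^2}
\le\frac{aS^{2+\varepsilon}}{N^2D^2}\le\frac{aS^{-3\varepsilon}}{N}. $$
Since $2-\kappa=1+f$ and $k\ge f$, we have
$\min(m,m^2/N)\ge S^{1+2f-k+19\varepsilon}$. By (\ref{adv}), Lemma 1 ii)
applies. Theorem 1 is proved.

\subsection*{Proof of Theorem 2.}

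In Lemmas 5--7, $C$ denotes absolute constants, not always the same.
For a sequence $u=(u_1,\ldots,u_k)$ let $\#u_j$ be the number of indices
$i$ with $u_i=u_j$, and put
$$ \psi(u)=\prod_{j=1}^k(\#u_j)^{1/2},\qquad
\ns(u)=\one\{\#u_j\ge2\mbox{ for all }j\}. $$
For two sequences $u,v$, the pair $(u,v)$ is regarded as the sequence
of the pairs $(u_j,v_j)$.

\textbf{Lemma 5.} {\it Let $u$ be any sequence of length $k$, let $v$ be
uniform on $[q]^k$, and put $\theta=(q+k)/q^2$. Then}
\begin{align}
\E\,\ns(u,v)&\le C^k\psi(u)\,q^{-k/2},\label{m1}\\
\E\,\ns(u,v)\psi(v)&\le C^k\psi(u)\,\theta^{k/2},\label{m2}\\
\E\,\ns(v)\psi(v)^2&\le C^k(k\theta)^{k/2},\label{m3}\\
\E\,\psi(v)^2&\le C^k(1+k/q)^k.\label{m4}
\end{align}

\textit{Proof.} Let $\xi_1,\ldots,\xi_q\ge0$ have Euclidean norm
$\|\xi\|$. For $v$ running over $[q]^l$, the sum
$\sum_v\ns(v)\prod_j\xi_{v_j}$ is $l!$ times the coefficient of $t^l$ in
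$\prod_i(e^{t\xi_i}-t\xi_i)$. Use $e^y-y\le e^{y^2}$ and take
$t=\sqrt l/\|\xi\|$. The sum is then at most $e^ll^{l/2}\|\xi\|^l$.
Multiplying over the classes of equal terms of $u$, we get
$$ \sum_{v\in[q]^k}\ns(u,v)\prod_j\xi_{v_j}\le e^k\psi(u)\|\xi\|^k . $$
The choice $\xi_i=1/q$ gives (\ref{m1}). For (\ref{m2}) take
$\xi_i=\sqrt{g_i}/q$, where the $g_i$ are independent exponential
variables with mean $1$, and average over them. Here
$\E g_i^{l/2}=\Gamma(1+l/2)\ge(l/2e)^{l/2}$ and
$\E(\sum g_i)^{k/2}\le(q+k)^{k/2}$.

Let $l_i$ be the number of occurrences of $i$ in $v$. Then
$\psi(v)^2\le e^k\prod l_i!$, and the vector $(l_i)$ has probability
$k!\,q^{-k}/\prod l_i!$. There are $\binom{q+k-1}{k}$ such vectors,
which gives (\ref{m4}). If $\ns(v)=1$, at most $k/2$ of the $l_i$ are
nonzero. There are at most $2^k(2e(q+k)/k)^{k/2}$ such vectors, which
gives (\ref{m3}). $\Box$

\medskip
We consider signed measures on $[M]^k$ with the $\ell_1$ norm
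$\|\cdot\|_1$. Let $J_j$ replace the $j$-th coordinate by an independent
uniform one, and put $\Delta=\prod_{j=1}^k(\mathrm{Id}-J_j)$. This is a
symmetric projection, and it increases the norm by a factor of at most
$2^k$.

Given indices $t=(t_1,\ldots,t_k)$, let $\mathcal K_t$ be the Markov
operator which sends $(w_j)$ to $(\Pi_{t_j}(w_j))$. Here the $\Pi$'s are
uniform random permutations of $[M]$, independent for different
indices. The matrix $\mathcal K_t$ is symmetric and commutes with every
$J_j$. If some index $t_j$ occurs only once, then
$\mathcal K_t=J_j\mathcal K_t$. Hence
\begin{equation}\label{zero}
\Delta\mathcal K_t=0\quad\mbox{unless}\quad\ns(t)=1 .
\end{equation}
We write $\one_w$ for the unit mass at $w$.

\textbf{Lemma 6.} {\it i) For all $t$ and $w$,
$$ \|\Delta\mathcal K_t\one_w\|_1\le C^k\prod_j\Bigl(\sum_{i\ne j}c_{ij}\Bigr)^{1/2},
\qquad c_{ij}=\one\{t_i=t_j\}\bigl(\one\{w_i=w_j\}+1/M\bigr). $$

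ii) Suppose that the pairs $(t_j,w_j)$ are random and independent, and
that $\E(c_{ij}\,|\,t_i,w_i)\le\bar c_{ij}$ for some numbers
$\bar c_{ij}$. Then}
$$ \E\|\Delta\mathcal K_t\one_w\|_1\le C^k\prod_j\Bigl(\sum_{i\ne j}\bar c_{ij}\Bigr)^{1/2}. $$

\textit{Proof.} i) Both sides factor over the classes of equal indices,
so let all $t_j$ be equal. Suppose that $w$ takes $r$ different values,
of which $s$ occur only once. Their images $z_1,\ldots,z_r$ are uniform
among the tuples of different elements. There are at least $(M/e)^r$
such tuples, and
$$ \one\{z_1,\ldots,z_r\mbox{ are different}\}
=\sum_{\sigma}\operatorname{sgn}(\sigma)\,
\one\{z_{\sigma(i)}=z_i\mbox{ for all }i\}, $$
where $\sigma$ runs over the permutations of $[r]$. A permutation with
$r-d$ cycles contributes a signed measure of norm at most $e^rM^{-d}$.
The number of such permutations is the $d$-th elementary symmetric
function of $1,\ldots,r-1$, so it is at most $\binom r2^d/d!$.

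If $\sigma$ fixes a value which occurs only once, then in its term the
corresponding coordinate is uniform and independent of the others, and
$\Delta$ annihilates the term. So only terms with $d\ge s/2$ remain, and
$$ \|\Delta\mathcal K_t\one_w\|_1\le2^ke^r\sum_{d\ge s/2}
\Bigl(\frac{r-1}{M}\Bigr)^d\frac{(r/2)^d}{d!}
\le C^k\Bigl(\frac{r-1}{M}\Bigr)^{s/2}. $$
It remains to note that $\sum_{i\ne j}c_{ij}$ is always at least
$(r-1)/M$, and is at least $1$ if the value $w_j$ is repeated.

ii) Put $D_j^-=\sum_{i<j}c_{ij}$ and $D_j^+=\sum_{i>j}c_{ij}$. By the
Cauchy--Schwarz inequality,
$$ \E\prod_j(D_j^-+D_j^+)^{1/2}\le\sum_{I\subset[k]}
\Bigl(\E\prod_{j\in I}D_j^-\Bigr)^{1/2}
\Bigl(\E\prod_{j\notin I}D_j^+\Bigr)^{1/2}. $$
In the first mean integrate the pairs $(t_j,w_j)$ in decreasing order of
$j$, and in the second in increasing order. Each factor is then replaced
by at most $\sum_{i\ne j}\bar c_{ij}$. $\Box$

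\medskip
Let $M,Q,H$ be positive integers with $H^2=QM$ and $M^2\le Q$. A
\emph{query} is a tuple
$$ (w,b,u,u',u'',v)\in[M]\times[H]\times[Q]^3\times[H]. $$
Its \emph{answer} $y$ is computed in four stages:
\begin{equation}\label{casc}
w^1=\Pi^1_{b,u}(w),\quad w^2=\Pi^2_{u,u'}(w^1),\quad
w^3=\Pi^3_{u',u''}(w^2),\quad y=\Pi^4_{u'',v}(w^3).
\end{equation}
All the $\Pi$'s are independent uniform permutations of $[M]$, chosen
once and used for all queries.

\textbf{Lemma 7.} {\it For $n$ independent uniform queries, the joint
distribution of the queries and their answers is within $Cn/N$ of the
uniform one in total variation, where $N=Q^2M$.}

\textit{Proof.} Fix the queries and expand the distribution of the
answers by the identity $\mathrm{Id}=\prod_j(J_j+(\mathrm{Id}-J_j))$.
The term $\prod_jJ_j$ gives the uniform distribution. Averaging over the
queries, we see that the distance is at most
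$\sum_{k=1}^n\binom nk\rho_k$, where
$$ \rho_k=\E\,\|\Delta\mathcal K_{(u'',v)}\mathcal K_{(u',u'')}
\mathcal K_{(u,u')}\mathcal K_{(b,u)}\one_w\|_1 . $$
Here $w,b,u,u',u'',v$ now stand for the sequences formed by $k$
independent queries. We show that $\rho_k\le(Ck/N)^k$. The sum is then
at most $\sum_{k\ge1}(Cn/N)^k$, and the lemma follows.

\emph{Let $k\le QM$.} Markov operators do not increase the norm. So, by
(\ref{zero}),
$$ \rho_k\le\E\,\ns(u,u')\ns(u',u'')\ns(u'',v)\,
\|\Delta\mathcal K_{(b,u)}\one_w\|_1 . $$
Given $u$, apply Lemma 6 ii) with
$\bar c_{ij}=2\cdot\one\{u_i=u_j\}/(HM)$. The mean of the norm over $b$
and $w$ is at most $C^k\psi(u)(HM)^{-k/2}$. Next average over $v$ by
(\ref{m1}), then over $u''$ and over $u'$ by (\ref{m2}). Since
$\ns(u,u')\le\ns(u)$, we obtain, with $\theta=(Q+k)/Q^2$,
$$ \rho_k\le C^k(H^2M)^{-k/2}\theta^{k}\,\E\,\ns(u)\psi(u)^2
\le C^kN^{-k}\bigl(k(1+k/Q)^3\bigr)^{k/2}. $$
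The last step uses (\ref{m3}) and $H^2MQ^3=N^2$. We have
$k^2\le Q^2M^2\le Q^3$, so $(1+k/Q)^3\le8k$. The required bound follows.

\emph{Let $k>QM$.} Omit the fourth stage, which does not increase the
norm. By convexity we may also fix the permutations of the first stage.
Then $w^1$ is uniform and independent of $u,u',u''$. We have
$\Delta\mathcal K_{(u',u'')}\mathcal K_{(u,u')}
=(\Delta\mathcal K_{(u',u'')})(\Delta\mathcal K_{(u,u')})$, and both
factors are symmetric matrices. Summing over the intermediate point
$z\in[M]^k$, we get
$$ \rho_k\le\E\,\|\Delta\mathcal K_{(u,u')}\one_z\|_1\,
\|\Delta\mathcal K_{(u',u'')}\one_z\|_1, $$
where $z$ is uniform and independent of $u,u',u''$. Given $u'$ and $z$,
the two norms are independent. Apply Lemma 6 ii) to each of them, with
$\bar c_{ij}=\one\{u'_i=u'_j\}(\one\{z_i=z_j\}+1/M)/Q$. This gives
$$ \rho_k\le(C/Q)^k\,\E\prod_j\bigl(\#(u'_j,z_j)+\#u'_j/M\bigr). $$
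Each value of $u'$ occurs with at most $M$ values of $z$. Hence
$\sum_j\#u'_j/(M\,\#(u'_j,z_j))\le k$, and the product is at most
$e^k\psi(u',z)^2$. By (\ref{m4}) with $q=QM<k$, its mean is at most
$(Ck/(QM))^k$. So $\rho_k\le(Ck/N)^k$ in this case too. $\Box$

\medskip
\emph{The generator.} Since $\delta<1/9$, we can choose $\kappa$ with
$$ \frac{5\delta}{2+2\delta}<\kappa<\min(1/4,\ 2-c). $$
Then $\kappa/(5/2-\kappa)>\delta$. Choose an integer $R$ and
$\eta\in(0,1)$ such that
\begin{equation}\label{rate}
\frac{R\kappa}{(1+\eta)\bigl(3/2+R(5/2-\kappa)\bigr)}>\delta .
\end{equation}
For an even integer $l$ put $g=\lfloor\kappa l\rfloor$, $M=a^g$,
$Q=a^{l-g}$ and $H=a^{l/2}$. Then $H^2=QM$ and $M^2\le Q$. We identify
$[M]$, $[Q]$ and $[H]$ with the sets of words of the corresponding
lengths.

A \emph{block} starts with $3l/2$ uniform letters and continues with $R$
rounds. In each round the last $3l/2$ letters already written are read
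as three words $w,b,u$ of lengths $g$, $l/2$, $l-g$. New uniform words
$u',u'',v$ are drawn, the answer $y$ is computed by (\ref{casc}), and
$u'u''vy$ is written. Each of the $R$ rounds has its own permutations,
and all blocks use the same ones. The length of a block is
$L_0=3l/2+R(5l/2-g)$.

After a block the generator begins a \emph{pause} with probability
$\eta$, and otherwise it begins the next block. In a pause it emits
uniform letters, and after each of them the pause ends with probability
$1/L_0$. Let $l$ be the largest even integer with $a^lL_0+1\le S$. Then
$a^l=S^{1-o(1)}$. We check that, for large $S$, every choice of the
permutations gives a source in $\mathcal H(S,\delta)$.

\emph{States.} One state serves for the pause. In a block the generator
stores its position and a register of $l$ letters. At the start of a
round the register holds $(u,w^1)$.

In one transition the generator draws the whole word $u'$, changes the
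register to $(u',w^2)$ and emits the first letter of $u'$. It then reads
the rest of $u'$ from the register. In the same way it draws $u''$,
changes the register to $(u'',w^3)$ and emits $u''$.

Finally it draws $v$. The register and $v$ determine $y$. So they
determine the word $u''vy$, which has length $3l/2$ and is the word
$wbu$ of the next round. The generator changes the register to the pair
$(u,w^1)$ of that round (after the last round $w^1$ is arbitrary). Since
$l-g\ge l/2+g$, the new word $u$ ends with $vy$, and so $vy$ can be read
from the register. The first $3l/2$ letters of a block are produced in
the same way as $u''vy$, with a uniform pair $(u'',w^3)$ and $y=w^3$.
Thus $a^lL_0+1$ states suffice.

\emph{Mixing.} From any state, the generator is in the pause state after
$L_0$ steps with probability at least
$\eta(1-1/L_0)^{L_0}\ge\eta/4$. Coupling two copies in this state shows
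that the mixing time is $O(L_0/\eta)=O(\log S)$.

\emph{Entropy.} A block is determined by $L_0-Rg$ uniform letters. The
mean length of the pause after a block is $\eta L_0$, and this length
has entropy $O(\log L_0)$. Therefore
$$ \frac{h_\infty}{\log a}\le1-\frac{Rg}{(1+\eta)L_0}+o(1)\le1-\delta $$
by (\ref{rate}).

\emph{The mixture.} Now choose all permutations at random, and consider
$n$ blocks. Suppose that their parts preceding some round are replaced
by independent uniform words. Then the $n$ queries of this round are
independent and uniform, and its permutations have not been used before.
So Lemma 7 applies. By induction on the rounds, the $n$ blocks are
jointly within $CRn/N$ of the uniform distribution. This tends to $0$,
because $N=a^{2l-g}=S^{2-\kappa-o(1)}$ and $c<2-\kappa$.

In the stationary source, the positions of the blocks and the letters of
the pauses are independent of the permutations and of the contents of
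the blocks. A sample of $n$ letters meets at most $n$ blocks. If these
blocks are replaced by independent uniform words, the sample becomes
uniform. This proves i). Under the mixture, a test with Type I error at
most $\alpha$ rejects with probability at most $\alpha+o(1)$. Hence it
does so for at least one source of the mixture, which proves ii).

For the Comment in Section 4, fix the permutations. If $wbu$ is uniform,
then so are $(u,w^1)$, $(u',w^2)$, $(u'',w^3)$ and $u''vy$. By
induction, each of the words $u'$ and $u''vy$ is uniform in every round.
Their lengths tend to infinity, so the distribution of $k+1$ consecutive
letters tends to the uniform one.

\begin{thebibliography}{99}

\bibitem{CD} S. Chatterjee, P. Diaconis. The sample size required in
importance sampling. Ann. Appl. Probab. 28 (2018).

\bibitem{Gag} T. Gagie. Bounds from a card trick. arXiv:1011.4609.

\bibitem{HV} T. S. Han, S. Verd\'u. Approximation theory of output
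statistics. IEEE Trans. Inform. Theory 39 (1993).

\bibitem{HJW} Y. Han, T. Jiang, Y. Wu. Prediction from compression for
models with infinite memory, with applications to hidden Markov and
renewal processes. arXiv:2404.15454.

\bibitem{Ho} W. Hoeffding. A class of statistics with asymptotically
normal distribution. Ann. Math. Statist. 19 (1948).

\bibitem{LS} R. Lampe, Y. Seurin. Tweakable blockciphers with
asymptotically optimal security. Fast Software Encryption, 2013.

\bibitem{LP} D. A. Levin, Y. Peres. Markov Chains and Mixing Times.
2nd ed., American Mathematical Society, 2017.

\bibitem{LV} M. Li, P. Vit\'anyi. An Introduction to Kolmogorov
Complexity and Its Applications. 2nd ed., Springer, 1997.

\bibitem{LRW} M. Liskov, R. L. Rivest, D. Wagner. Tweakable block
ciphers. CRYPTO, 2002.

\bibitem{Pa} L. Paninski. A coincidence-based test for uniformity given
very sparsely sampled discrete data. IEEE Trans. Inform. Theory 54
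(2008).

\bibitem{Ry15} B. Ryabko. Two-faced processes and random number
generators. arXiv:1512.06961.

\bibitem{Ry19} B. Ryabko. On asymptotically optimal tests for random
number generators. arXiv:1912.06542.

\bibitem{RAG} B. Ryabko, J. Astola, A. Gammerman. Application of
Kolmogorov complexity and universal codes to identity testing and
nonparametric testing of serial independence for time series. arXiv
preprint, 2005.

\bibitem{SKLV} V. Sharan, S. Kakade, P. Liang, G. Valiant. Learning
overcomplete HMMs. arXiv:1711.02309.

\end{thebibliography}

\end{document}
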